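\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{\textbf{A robust structure theorem for quantum Markov chains,\\ up to approximately reversible channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional mutual information $I(A;B|C)$ of a finite-dimensional state vanishes exactly when $C$ decomposes into a left part, a right part, and a classical register that makes the two sides independent. States for which it is merely small can be far from all states of this form. We prove that the decomposition is nevertheless robust for chains with six intermediate systems, if closeness is measured up to approximately reversible channels on the conditioning system. When $C=C_1\cdots C_6$ and the conditional mutual informations across the individual $C_i$ sum to $\eps$, this distance to an exact Markov state is at most $\sqrt{3\eps}$, whatever the dimensions. It follows that an open chain of $N$ sites, with conditional mutual information below $\eps$ across each site, is interconvertible with a \emph{classical} Markov chain by local channels, with error $O(N\sqrt{\eps})$. For a general tripartite state we bound the same distance by $13\max\{(H(C)^{12}I)^{1/26},\sqrt I\}$. Here $I$ is the conditional mutual information or, for positive definite states, the sandwiched R\'enyi conditional mutual information of Berta, Seshadreesan, and Wilde, built from the marginals, of any order in $[1/2,1)$. Examples show that a dependence on $H(C)$ is necessary for three systems, and that no universal power law holds if the channels are omitted.
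\end{abstract}

\section{Introduction}

What does a quantum state look like when it nearly saturates strong subadditivity? For exact saturation the answer is known. Let
\begin{equation}
I(A;B|C)_\rho\equiv H(AC)_\rho+H(BC)_\rho-H(C)_\rho-H(ABC)_\rho ,
\end{equation}
where $H$ is the von Neumann entropy. Hayden, Jozsa, Petz, and Winter \cite{HJPW} proved that $I(A;B|C)_\rho=0$ if and only if an isometry $C\to LJR$ brings $\rho_{ABC}$ into the form
\begin{equation}
\mu_{ALJRB}=\sum_j p_j\,\mu^j_{AL}\otimes\proj{j}_J\otimes\mu^j_{RB}. \label{eq:standard}
\end{equation}
Thus everything that passes between the two sides of a quantum Markov state is carried by a classical variable $J$, and this variable can be read from $C$.

Ibinson, Linden, and Winter \cite{ILW} asked whether this description is stable. They found that the relative entropy distance to Markov states can greatly exceed $I(A;B|C)$. The antisymmetric states of \cite{CSW} even stay at constant trace distance from Markov states while $I(A;B|C)\to0$. Berta, Seshadreesan, and Wilde \cite[Section 8.4]{BSW} returned to the question as an application of their R\'enyi conditional mutual informations. They observed that no dimension-independent Pinsker inequality can accompany \eqref{eq:standard}, and they pursued a different characterization of Markov states, the recoverability of $A$ from $C$. Fawzi and Renner \cite{FR} proved that recoverability is robust. That theory has been refined considerably \cite{W15,JRSWW,JL,Yang}, as has the theory of R\'enyi conditional mutual information \cite{RAW,GBT}.

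A recovery channel does not supply the classical variable in \eqref{eq:standard}, and much less is known about approximate versions of that formula. In fixed dimensions, the distance to Markov states tends to zero with $I(A;B|C)$, at a dimension-dependent rate \cite{SBD}. Markov approximations have been constructed for purely generated finitely correlated states \cite{SK}. Kato and Brand\~ao \cite{KB} showed that long approximate Markov chains are close to Gibbs states of local Hamiltonians. The terms of those Hamiltonians need not commute, whereas exact positive definite Markov chains have commuting ones \cite{BP}. The closest result to ours is the recent dimension-independent faithfulness of the conditional entanglement of mutual information \cite{CEMI,Mult}. It implies that the two ends of an approximate Markov chain with two intermediate systems are nearly separable. Separability asserts that a suitable classical variable exists. It does not say that the variable can be extracted from the conditioning system, or that extracting it can be undone.

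\section{Overview of results}

We compare a state with the states \eqref{eq:standard} up to channels on the conditioning system. The distance $\delta(A;B|C)_\rho$, defined in Section~\ref{sec:distance}, is small if one channel on $C$ takes $\rho$ close to a state $\mu$ of the form \eqref{eq:standard}, and another takes $\mu$ close to $\rho$. It vanishes exactly on Markov states.

Our main result, Theorem~\ref{thm:main}, is a Pinsker inequality for this distance that contains no dimension. For every state on $AC_1\cdots C_6B$,
\begin{equation}
\sum_{i=1}^6 I(AC_1\cdots C_{i-1};C_{i+1}\cdots C_6B|C_i)\ \geq\ \tfrac13\,\delta(A;B|C_1\cdots C_6)^2 . \label{eq:pinsker}
\end{equation}
The decomposition is explicit: $L=C_1$, $R=C_6$, and $J$ is the outcome of a measurement on $C_2C_5$. The central step is Theorem~\ref{thm:measure}, which replaces four quantum conditioning systems by a measurement outcome.

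In Section~\ref{sec:long} we apply \eqref{eq:pinsker} along an open chain. An approximate Markov chain turns out to be equivalent, under channels on blocks of six sites, to a classical Markov chain decorated with independent states on its bonds. No translation invariance or decay of correlations is assumed.

Section~\ref{sec:three} treats three systems. We show that iterating a recovery channel subdivides $C$ into six systems, at a cost that depends only on its entropy. If $r$ is the smallest error in recovering $A$ from $C$, the outcome is
\begin{equation}
\tfrac12 r\ \leq\ \delta(A;B|C)\ \leq\ 13\max\big\{(r\log^6 d_C)^{1/13},\,r\big\}. \label{eq:equiv}
\end{equation}
So recoverability and Markov structure are equivalent up to powers and a polynomial in the number of qubits of $C$, independently of $A$ and $B$. For von Neumann and R\'enyi conditional mutual information we obtain bounds with $H(C)$ in place of $\log d_C$. We do not claim that these exponents are optimal.

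Section~\ref{sec:examples} shows that the square in \eqref{eq:pinsker} is optimal, that one intermediate system is not enough for a dimension-independent bound, and that \eqref{eq:pinsker} fails, with any power, for the ordinary trace distance.

\section{Notation and definitions}

\textbf{States and distances.} All Hilbert spaces are finite-dimensional, $d_C$ is the dimension of $C$, and logarithms are natural. Identity operators and identity channels are left implicit. We write $\|\cdot\|_p$ for the Schatten norms, and
\begin{equation}
F(\rho,\sigma)\equiv\|\sqrt\rho\sqrt\sigma\|_1^2,\qquad P(\rho,\sigma)\equiv\sqrt{1-F(\rho,\sigma)} .
\end{equation}
The purified distance $P$ is a metric, does not increase under channels, and is at least $\frac12\|\rho-\sigma\|_1$. It is at most the Euclidean distance between any two purifying unit vectors, and $P^2\leq-\log F$. The set of separable states is denoted by $\SEP$.

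\medskip
\textbf{Operators as vectors.} Each system $K$ has a fixed basis and a copy $K^*$; composite systems carry the product basis. To an operator $X$ on $K$ we associate $|X\rangle\equiv\sum_{i,k}X_{ik}|i\rangle_K|k\rangle_{K^*}$. This vector has norm $\|X\|_2$. Its marginals are $XX^\dag$ on $K$ and $(X^\dag X)^T$ on $K^*$.

\medskip
\textbf{Recovery and chains.} Let $r(A;B|C)_\rho\equiv\min_{\cR}P(\cR(\rho_{BC}),\rho_{ABC})$, where $\cR$ ranges over channels $C\to AC$. The Fawzi--Renner theorem \cite{FR} gives
\begin{equation}
r(A;B|C)_\rho^2\leq I(A;B|C)_\rho . \label{eq:FR}
\end{equation}
For a state on systems $A,C_1,\dots,C_n,B$, in this order, we abbreviate
\begin{equation}
\eps_i\equiv I(AC_1\cdots C_{i-1};C_{i+1}\cdots C_nB|C_i),\qquad 1\leq i\leq n. \label{eq:epsi}
\end{equation}
We use the chain rule and strong subadditivity freely.

\section{Distance to Markov states up to channels}\label{sec:distance}

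The following definition adapts Le Cam's distance between statistical experiments; see \cite{KG} for its quantum version.

\begin{definition}
For a state $\rho_{ABC}$, let
\begin{equation}
\delta(A;B|C)_\rho\equiv\inf\ \max\{P(\cE(\rho),\mu),\,P(\cF(\mu),\rho)\}.
\end{equation}
The infimum is over systems $L,J,R$, states $\mu$ of the form \eqref{eq:standard}, and channels $\cE:C\to LJR$ and $\cF:LJR\to C$.
\end{definition}

We may assume that the output $J$ of $\cE$ is classical, because dephasing $J$ fixes $\mu$. If both distances are at most $\gamma$, then $P(\cF\cE(\rho),\rho)\leq2\gamma$. In this sense $\cE$ is approximately reversible.

\begin{proposition}\label{prop:basic}
The following hold for all states $\rho,\rho'$ on $ABC$.
\begin{enumerate}
\item $|\delta(A;B|C)_\rho-\delta(A;B|C)_{\rho'}|\leq P(\rho,\rho')$.
\item $\delta$ does not increase under channels on $A$ and on $B$, and it is invariant under isometries on $C$.
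\item $P(\rho_{AB},\SEP)\leq\delta(A;B|C)_\rho$ and $r(A;B|C)_\rho\leq2\delta(A;B|C)_\rho$.
\item $\delta(A;B|C)_\rho=0$ if and only if $I(A;B|C)_\rho=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item 1 is the triangle inequality. For item 2, channels on $A$ and $B$ commute with $\cE$ and $\cF$ and preserve the form \eqref{eq:standard}. An isometry has a channel as a left inverse, and both can be absorbed into $\cE$ and $\cF$.

For item 3, $\mu_{AB}$ is separable and $\cE$ leaves $\rho_{AB}$ unchanged. Let $\cR_\mu$ read $J$, discard $L$, and prepare $\mu^j_{AL}$. It recovers $\mu$ exactly from $\Tr_A\mu$. Therefore $\cF\cR_\mu\cE$ recovers $\rho$ with error at most $P(\cE(\rho),\mu)+P(\cF(\mu),\rho)$.

Finally, $I=0$ implies $\delta=0$ by \cite{HJPW}. Conversely, $\delta=0$ implies $r=0$, and then $I=0$ by data processing.
\end{proof}

\section{Structure of approximate Markov chains}

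\subsection{Two consequences of a small gain in mutual information}

For a state $\rho_{ALRB}$, consider the mutual information gained by adding $A$ and $B$:
\begin{equation}
\eta\equiv I(AL;RB)-I(L;R)=I(A;RB|L)+I(L;B|R). \label{eq:gain}
\end{equation}
Setting $\sigma\equiv\rho_L\otimes\rho_R$ and $\tau\equiv\rho_{AL}\otimes\rho_{RB}$, we have $\Tr_{AB}\tau=\sigma$ and, for positive definite $\rho$,
\begin{equation}
\eta=\Tr\{\rho\,(\log\rho-\log\rho_{LR}+\log\sigma-\log\tau)\}. \label{eq:gainlog}
\end{equation}

Half the infimum of $\eta$ over extensions of $\rho_{AB}$ is the conditional entanglement of mutual information \cite{YHW}. The next lemma expresses its dimension-independent faithfulness, which is due to \cite{CEMI,Mult}. Appendix~\ref{app:sep} proves it in the form that we use.

\begin{lemma}\label{lem:sep}
Every state $\rho_{ALRB}$ satisfies $P(\rho_{AB},\SEP)\leq\sqrt\eta$.
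\end{lemma}

The second lemma concerns ordered products of powers of marginals, of the kind studied in \cite{BSW}. Recovery estimates in the 2-norm appear in \cite{JL}, and this one also follows from the identity in \cite[Theorem II.1]{Yang}. We include a short proof by the same method.

\begin{lemma}\label{lem:vector}
For positive definite $\rho_{ALRB}$,
\begin{equation}
\inf_{\operatorname{Re}z=1/2}\big\|\rho^z-\rho_{LR}^z\sigma^{-z}\tau^z\big\|_2^2\leq\eta .
\end{equation}
\end{lemma}

\begin{proof}
The function $u(z)\equiv1-\operatorname{Re}\Tr\{\rho^{1-z}\rho_{LR}^z\sigma^{-z}\tau^z\}$ is harmonic and bounded on the strip $0\leq\operatorname{Re}z\leq1/2$. For $\operatorname{Re}z=0$ the trace is the expectation of a unitary in the state $\rho$, so $u\geq0$. For $\operatorname{Re}z=1/2$ we have $\rho^{1-z}=(\rho^z)^\dag$ and
\begin{equation}
\|\rho_{LR}^z\sigma^{-z}\tau^z\|_2^2=\Tr\{\rho_{LR}\,\sigma^{-z}\tau\sigma^{-\bar z}\}=1=\|\rho^z\|_2^2 .
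\end{equation}
Hence the squared norm in the statement equals $2u(z)$. Call its infimum $m$. Then $u(z)-m\operatorname{Re}z$ is non-negative on both boundary lines, and so on the strip by the maximum principle. Since $u(0)=0$, the derivative of $u$ along the real axis at $0$ is at least $m$. By \eqref{eq:gainlog}, that derivative is $\eta$.
\end{proof}

\subsection{Conditioning on a measurement outcome}

A separable decomposition of a state is produced by measuring a purifying system, which is normally out of reach. We get around this by decomposing the state of the copies $L^*R^*$, whose purifying system is the physical pair $LR$. Lemma~\ref{lem:vector} then shows that $A$ and $B$ can be generated separately from $L^*$ and $R^*$.

\begin{theorem}\label{thm:measure}
Let $\rho$ be a state on $AC_1C_2C_3C_4B$, let $\eps_i$ be as in \eqref{eq:epsi}, and let
$\gamma>\sqrt{\eps_1+\eps_4}+\sqrt{\eps_2+\eps_3}$.
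There are a measurement $\cM:C_1C_4\to J$, a probability distribution $p$, and states $\alpha^j_A,\beta^j_B$ such that
\begin{equation}
P\Big(\cM(\rho_{AC_1C_4B}),\ \sum_jp_j\,\alpha^j_A\otimes\proj{j}_J\otimes\beta^j_B\Big)\leq\gamma . \label{eq:measure}
\end{equation}
\end{theorem}

\begin{proof}
The $\eps_i$ are continuous in $\rho$ and the condition on $\gamma$ is strict, so we may assume that $\rho$ is positive definite. Put $L\equiv C_1$, $R\equiv C_4$, $\gamma_1\equiv\sqrt{\eps_2+\eps_3}$, and $\gamma_2\equiv\gamma-\gamma_1$.

The gain \eqref{eq:gain} of the marginal $\rho_{ALRB}$ is at most $\eps_1+\eps_4<\gamma_2^2$. By Lemma~\ref{lem:vector} there is a $z$ with $\operatorname{Re}z=1/2$ such that
\begin{equation}
\big\|\rho_{ALRB}^z-\rho_{LR}^z(v\otimes w)\big\|_2\leq\gamma_2,\qquad v\equiv\rho_L^{-z}\rho_{AL}^z,\quad w\equiv\rho_R^{-z}\rho_{RB}^z . \label{eq:vw}
\end{equation}
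Define $U:L^*\to AA^*L^*$ by
\begin{equation}
U|k\rangle_{L^*}\equiv\sum_{a,a',l}\langle a,k|v|a',l\rangle\ |a\rangle_A|a'\rangle_{A^*}|l\rangle_{L^*}.
\end{equation}
This is an isometry because $\Tr_A\{vv^\dag\}=I_L$. Define $W:R^*\to BB^*R^*$ from $w$ in the same way. For every operator $X$ on $LR$ we then have $(U\otimes W)|X\rangle=|X(v\otimes w)\rangle$. With $|\xi\rangle\equiv|\rho_{LR}^z\rangle$, inequality \eqref{eq:vw} says that
\begin{equation}
\big\|\,|\rho^z_{ALRB}\rangle-(U\otimes W)|\xi\rangle\big\|\leq\gamma_2 . \label{eq:mirror}
\end{equation}
The first vector purifies $\rho_{ALRB}$. The isometries $U$ and $W$ do not act on $L$ or $R$.

Next apply Lemma~\ref{lem:sep} to the marginal on $C_1C_2C_3C_4$, whose gain is at most $\eps_2+\eps_3$. It shows that $\rho_{LR}$ is within $\gamma_1$ of a separable state. The marginal of $\xi$ on $L^*R^*$ is $\rho_{LR}^T$, and the full transpose preserves fidelity and separability. So this marginal is within $\gamma_1$ of $\Tr_J\nu$ for some state
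\begin{equation}
\nu\equiv\sum_jp_j\,\nu^j_{L^*}\otimes\proj{j}_J\otimes\nu^j_{R^*}.
\end{equation}
Purify $\nu$ with a sufficiently large system $J'$. Uhlmann's theorem gives an isometry $LR\to JJ'$ that takes $\xi$ to within $\gamma_1$ of this purification. Discarding $J'$ and dephasing $J$ turns the isometry into a measurement $\cM:LR\to J$ with $P(\cM(\xi),\nu)\leq\gamma_1$.

Now apply $U\otimes W$ to both $\cM(\xi)$ and $\nu$, and discard all starred systems. The state $\nu$ becomes a state of the form $\sum_jp_j\,\alpha^j_A\otimes\proj j\otimes\beta^j_B$. Since $\cM$ commutes with $U\otimes W$, inequality \eqref{eq:mirror} shows that $\cM(\xi)$ becomes a state within $\gamma_2$ of $\cM(\rho_{ALRB})$. The triangle inequality gives \eqref{eq:measure}.
\end{proof}

\subsection{The structure theorem}

One more system on each side allows the measurement to be undone.

\begin{theorem}\label{thm:main}
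For every state $\rho$ on $AC_1\cdots C_6B$, with $\eps_i$ as in \eqref{eq:epsi},
\begin{equation}
\delta(A;B|C_1\cdots C_6)_\rho\leq\sqrt{\eps_1+\eps_6}+\sqrt{\eps_2+\eps_5}+\sqrt{\eps_3+\eps_4}\leq\Big(3\sum_{i=1}^6\eps_i\Big)^{1/2}.
\end{equation}
The bound holds even if $\cE$ is required to keep $L=C_1$ and $R=C_6$ unchanged, to measure $C_2C_5$, and to discard $C_3C_4$.
\end{theorem}

\begin{proof}
Let $\gamma>\sqrt{\eps_2+\eps_5}+\sqrt{\eps_3+\eps_4}$. Apply Theorem~\ref{thm:measure} to the chain with ends $AC_1$ and $C_6B$ and intermediate systems $C_2,\dots,C_5$. This gives a channel $\cE$ of the stated kind and a state $\mu$ of the form \eqref{eq:standard} with $P(\cE(\rho),\mu)\leq\gamma$. In particular $P(\rho_{AC_1C_6B},\Tr_J\mu)\leq\gamma$.

Write $M\equiv C_2\cdots C_5$. Then
\begin{align}
I(M;AB|C_1C_6)&=I(A;M|C_1C_6)+I(B;M|AC_1C_6)\nonumber\\
&\leq I(A;MC_6|C_1)+I(B;AC_1M|C_6)\leq\eps_1+\eps_6 .
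\end{align}
By \eqref{eq:FR}, some channel $\cR:C_1C_6\to C_1MC_6$ takes $\rho_{AC_1C_6B}$ to within $\sqrt{\eps_1+\eps_6}$ of $\rho$. Hence $\cF\equiv\cR\circ\Tr_J$ satisfies $P(\cF(\mu),\rho)\leq\gamma+\sqrt{\eps_1+\eps_6}$. Taking the infimum over $\gamma$ gives the first inequality. The second is Cauchy--Schwarz.
\end{proof}

\section{Reduction of long chains to classical Markov chains}\label{sec:long}

The decompositions obtained at different places along a chain can be combined into one exact Markov chain.

\begin{theorem}\label{thm:long}
Let $\rho$ be a state on $AC_1\cdots C_{6m}B$ with $\eps_i<\eps$ for all $i$, and let $D_i\equiv C_{6i-5}\cdots C_{6i}$. There are channels $\cE_i:D_i\to L_iJ_iR_i$ and $\cF_i:L_iJ_iR_i\to D_i$, a classical Markov chain $p(j_1,\dots,j_m)$, and a state
\begin{equation}
\mu=\sum_{j_1,\dots,j_m}p(j_1,\dots,j_m)\,\proj{j_1\cdots j_m}\otimes\bigotimes_{i=0}^m\mu^{j_i,j_{i+1}}_{R_iL_{i+1}} \label{eq:decorated}
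\end{equation}
such that
\begin{equation}
P\big((\cE_1\otimes\cdots\otimes\cE_m)(\rho),\mu\big)\leq9m\sqrt\eps,\qquad
P\big((\cF_1\otimes\cdots\otimes\cF_m)(\mu),\rho\big)\leq17m\sqrt\eps .
\end{equation}
Here $R_0\equiv A$, $L_{m+1}\equiv B$, and $j_0,j_{m+1}$ take a single value.
\end{theorem}

\begin{proof}
Put $\gamma\equiv\sqrt{18\eps}$. Apply Theorem~\ref{thm:main} to $D_i$, taking everything to its left and everything to its right as the two ends. We obtain channels $\cE_i,\cF_i$, with $J_i$ classical, and a state $\mu^{(i)}$ of the form \eqref{eq:standard}, for which both errors are at most $\gamma$.

Let $\omega\equiv(\bigotimes_l\cE_l)(\rho)$ and $\nu^{(i)}\equiv(\bigotimes_{l\neq i}\cE_l)(\mu^{(i)})$, so that $P(\omega,\nu^{(i)})\leq\gamma$. Order the systems as $R_0L_1J_1R_1\cdots R_mL_{m+1}J_{m+1}$, with $J_{m+1}$ trivial. A subscript $[i]$ will denote the marginal on the systems up to and including $J_i$.

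In $\nu^{(i)}$, the systems to the left and to the right of $J_i$ are independent given $J_i$. Let $\cP_i$ be the channel that reads $J_i$, keeps it, and prepares the corresponding conditional state of $\nu^{(i)}$ on $R_iL_{i+1}J_{i+1}$. Then $\cP_i(\nu^{(i)}_{[i]})=\nu^{(i)}_{[i+1]}$, and therefore
\begin{equation}
P\big(\cP_i(\omega_{[i]}),\omega_{[i+1]}\big)\leq2\gamma .
\end{equation}
Define $\mu\equiv\cP_m\cdots\cP_1(\omega_{[1]})$. Every $J_i$ is classical, so $\mu$ has the form \eqref{eq:decorated} with $p$ a Markov chain. Summing the errors gives $P(\omega,\mu)\leq2m\gamma\leq9m\sqrt\eps$.

Finally, $P(\cF_i\cE_i(\rho),\rho)\leq2\gamma$ for each $i$. Applying these channels one after another gives $P((\bigotimes_l\cF_l)(\omega),\rho)\leq2m\gamma$. Thus $P((\bigotimes_l\cF_l)(\mu),\rho)\leq4m\gamma\leq17m\sqrt\eps$.
\end{proof}

The state \eqref{eq:decorated} is a product of commuting positive operators acting on neighboring blocks. Discarding its bond states leaves $p$, and each bond state can be prepared again from the two adjacent labels. Thus, within the stated errors, measurements on the blocks turn $\rho$ into a classical Markov chain, and channels of bounded range turn that chain back into $\rho$.

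As an illustration, consider an open chain of $N$ spins with finite Markov length $\xi$ \cite{SH}. By this we mean that the conditional mutual information across every interval of $\ell$ spins is at most $\operatorname{poly}(N)e^{-\ell/\xi}$. Choosing the $C_i$ as intervals of $O(\xi\log N)$ spins makes both errors smaller than any prescribed inverse power of $N$.

\section{Tripartite states with small R\'enyi conditional mutual information}\label{sec:three}

\subsection{Subdividing the conditioning system}

When no subdivision of $C$ is given, we create one by applying a recovery channel repeatedly. Li and Winter \cite{LW} used such an iteration to construct symmetric extensions. We also retain the environment of every step, which produces a finitely correlated state \cite{FNW}.

Let $V:C\to XC$ be an isometry and $\psi_{EC}$ a pure state. Apply $V$ repeatedly to $C$. Write $X_t$ for the system emitted in step $t$, and $M_t$ for the system $C$ after that step, with $M_0$ the initial one.

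\begin{lemma}\label{lem:subdivide}
Suppose that $H(M_t)\leq S$ for all $t\geq0$. For every integer $k\geq1$ there is a $t\in\{1,\dots,k^6\}$ such that the state after step $t$ satisfies $\delta(X_t;E|M_t)\leq\sqrt{66S/k}$.
\end{lemma}

\begin{proof}
Write $X_{(a,b]}\equiv X_{a+1}\cdots X_b$. Steps $a+1,\dots,b$ map $M_a$ isometrically into $X_{(a,b]}M_b$, so these two systems can be interchanged in entropies. Since $H(E)=H(M_0)\leq S$,
\begin{equation}
f(a,b)\equiv I(X_{(a,b]};EM_b)\leq4S,\qquad g(b)\equiv I(E;M_b)\leq2S .
\end{equation}

Choose $t$ uniformly from $\{1,\dots,k^6\}$. For $0\leq i\leq5$, let $(a_i,b_i]$ be the interval of the form $(nk^i,(n+1)k^i]$, with $n$ an integer, that contains $t$. In particular $b_0=t$. Set
\begin{equation}
C_i\equiv X_{(b_{i-1},b_i]}\quad(1\leq i\leq5),\qquad C_6\equiv M_{b_5},
\end{equation}
where an empty interval gives a trivial system. Then $M_t$ is mapped isometrically into $C_1\cdots C_6$.

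Consider the chain $X_t,C_1,\dots,C_6,E$. For $1\leq i\leq5$, we have $a_{i-1}\leq t-1$, and so
\begin{equation}
\eps_i=I\big(X_{(t-1,b_{i-1}]};EM_{b_i}\big|X_{(b_{i-1},b_i]}\big)\leq f(a_{i-1},b_i)-f(b_{i-1},b_i).
\end{equation}
Given $(a_i,b_i]$, the interval $(a_{i-1},b_{i-1}]$ is uniform among $k$ consecutive subintervals. The average of the right side therefore telescopes to $f(a_i,b_i)/k\leq4S/k$. Similarly,
\begin{equation}
\eps_6=I\big(X_{(t-1,b_5]};E\big|M_{b_5}\big)\leq g(a_5)-g(b_5),
\end{equation}
which averages to at most $2S/k$. Hence $\sum_i\eps_i\leq22S/k$ for some $t$. Theorem~\ref{thm:main} and the isometric invariance of $\delta$ finish the proof.
\end{proof}

\begin{theorem}\label{thm:three}
Let $\rho_{ABC}$ be a state and $\cR:C\to AC$ a channel. Put $r\equiv P(\cR(\rho_{BC}),\rho_{ABC})$ and $\Phi\equiv\Tr_A\circ\cR$, and suppose that $H(\Phi^t(\rho_C))\leq S$ for all $t\geq0$. Then
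\begin{equation}
\delta(A;B|C)_\rho\leq\inf_{k\in\{1,2,\dots\}}\Big(\sqrt{66S/k}+k^6r\Big)\leq13\max\big\{(S^6r)^{1/13},\,r\big\}.
\end{equation}
One can always take $S=\log d_C$. If $\Phi(\rho_C)=\rho_C$, one can take $S=H(C)_\rho$.
\end{theorem}

\begin{proof}
Let $V:C\to XC$ dilate $\cR$, so that $X$ consists of $A$ and an environment. Let $\psi_{EC}$ purify $\rho_C$. Some channel $E\to B$ takes $\psi_{EC}$ to $\rho_{BC}$. Choose $t$ as in Lemma~\ref{lem:subdivide}. Applying this channel and discarding the environment turns the state of $X_tEM_t$ into
\begin{equation}
\rho'\equiv\cR\,\Phi^{t-1}(\rho_{BC}).
\end{equation}
By item 2 of Proposition~\ref{prop:basic}, $\delta(A;B|C)_{\rho'}\leq\sqrt{66S/k}$. Since $P(\Phi(\rho_{BC}),\rho_{BC})\leq r$, the triangle inequality gives $P(\rho',\rho)\leq tr\leq k^6r$. Item 1 of the proposition now yields the first inequality.

If $r=0$, let $k\to\infty$. Otherwise put $x\equiv(S/r^2)^{1/13}$. If $x\geq1$, the choice $k=\lfloor x\rfloor\geq x/2$ gives at most $(\sqrt{132}+1)(S^6r)^{1/13}$. If $x<1$, the choice $k=1$ gives at most $(\sqrt{66}+1)r$.
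\end{proof}

Together with item 3 of Proposition~\ref{prop:basic}, this proves \eqref{eq:equiv}.

\subsection{R\'enyi and von Neumann bounds}

For positive definite $\rho_{ABC}$, the sandwiched R\'enyi conditional mutual information of \cite{BSW}, built from the marginals, is
\begin{equation}
\widetilde I_\alpha(A;B|C)_{\rho|\rho}\equiv\frac{2\alpha}{\alpha-1}\log\Big\|\Gamma\Big(\frac{1-\alpha}{2\alpha}\Big)\Big\|_{2\alpha},\qquad
\Gamma(z)\equiv\rho_{ABC}^{1/2}\,\rho_{AC}^z\,\rho_C^{-z}\,\rho_{BC}^z .
\end{equation}
It converges to $I(A;B|C)_\rho$ as $\alpha\to1$ \cite[Section 6.1]{BSW}.

\begin{corollary}\label{cor:renyi}
The inequality
\begin{equation}
\delta(A;B|C)_\rho\leq13\max\big\{(H(C)_\rho^{12}\,I)^{1/26},\,\sqrt I\,\big\}
\end{equation}
holds for every state with $I=I(A;B|C)_\rho$. For positive definite states it also holds with $I=\widetilde I_\alpha(A;B|C)_{\rho|\rho}$, for every $\alpha\in[1/2,1)$.
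\end{corollary}

\begin{proof}
Let $\rho$ be positive definite. For $\operatorname{Re}z=1/2$, the rotated Petz channel
\begin{equation}
\cR_z(X)\equiv\rho_{AC}^z\rho_C^{-z}X\rho_C^{-\bar z}\rho_{AC}^{\bar z}
\end{equation}
takes $\rho_C$ to $\rho_{AC}$. So Theorem~\ref{thm:three} applies to it with $S=H(C)_\rho$.

We bound its error by Wilde's interpolation argument \cite{W15}. We have $\|\Gamma(z)\|_2=1$ for $\operatorname{Re}z=0$, and $\|\Gamma(z)\|_1^2=F(\rho,\cR_z(\rho_{BC}))$ for $\operatorname{Re}z=1/2$. With $\theta\equiv(1-\alpha)/\alpha\in(0,1]$ we have $1/(2\alpha)=(1-\theta)/2+\theta$. The three-lines theorem for Schatten norms therefore gives
\begin{equation}
\|\Gamma(\theta/2)\|_{2\alpha}\leq\sup_{\operatorname{Re}z=1/2}F(\rho,\cR_z(\rho_{BC}))^{\theta/2}.
\end{equation}
Thus $\inf_zP(\rho,\cR_z(\rho_{BC}))^2\leq\widetilde I_\alpha(A;B|C)_{\rho|\rho}$, which proves the R\'enyi case. The von Neumann case follows by letting $\alpha\to1$, and it extends to all states by continuity.
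\end{proof}

\begin{remark}
The channels $\cE$ and $\cF$ in the proof of Theorem~\ref{thm:three} are constructed without reference to $B$. The recovery channel of \cite{JRSWW} depends only on $\rho_{AC}$, takes $\rho_C$ to $\rho_{AC}$, and has error at most $\sqrt{I(A;B|C)}$ for every extension. Hence, given $\rho_{AC}$, $k$, and $\gamma>\sqrt{66H(C)/k}$, a single pair $\cE,\cF$ works for all extensions $\rho_{ABC}$, with error at most $\gamma+k^6\sqrt{I(A;B|C)}$.
\end{remark}

\section{Limits on improving the bounds}\label{sec:examples}

\textbf{The square root in Theorem~\ref{thm:main}.} Let the $C_i$ be trivial, and let $A,B$ be uniform signs with covariance $t$. Then $\eps_i=I(A;B)=O(t^2)$. Every recovered state is a product and so has zero covariance. Hence $\delta\geq r/2\geq c|t|$ for a constant $c>0$, and the exponent $1/2$ cannot be increased.

\medskip
\textbf{One intermediate system.} Take the example of \cite{CSW}. For even $d\geq4$, let $\rho$ be the maximally mixed state on the antisymmetric subspace of $d/2+1$ systems of dimension $d$. Let $A$ and $B$ be two of these systems and $C$ the rest. Any $n$ of them have entropy $\log\binom dn$, so
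\begin{equation}
I(A;B|C)=2\log(1+2/d)\leq4/d,\qquad H(C)\leq d\log2 .
\end{equation}
The state $\rho_{AB}$ is supported on the antisymmetric subspace, where separable states have weight at most $1/2$. Thus $\delta\geq1/\sqrt2$. For $0\leq p<1$, it follows that $\delta$ need not tend to zero with $H(C)^pI(A;B|C)$.

\medskip
\textbf{The ordinary trace distance.} Even for long chains, no universal power law holds without the channels $\cE$ and $\cF$.

\begin{proposition}\label{prop:trace}
Let $A$ and $B$ be qubits, and let each of $C_1,\dots,C_6$ consist of $\ell\geq1$ qubits. There are states $\rho(t)$ and a constant $c_\ell>0$ with the following properties. As $t\searrow0$, $\eps_i=O(t^{2\ell+2})$ for all $i$. For all sufficiently small $t>0$, $\|\rho(t)-\mu\|_1\geq c_\ell t$ for every state $\mu$ on the same systems with $I(A;B|C_1\cdots C_6)_\mu=0$.
\end{proposition}

\begin{proof}
Number the qubits $0,\dots,n+1$, where $n=6\ell$. For $0\leq s\leq n$, let $h_s$ be the Pauli operator $Z_sZ_{s+1}$ if $s$ is even and $X_sX_{s+1}$ if $s$ is odd. Consider the state proportional to $\exp(\sum_st_sh_s)$, and let $\rho(t)$ be this state with all $t_s=t$.

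Each $\eps_i$ is a non-negative real analytic function of $t_0,\dots,t_n$. It vanishes if $t_s=0$ for any of the $\ell+1$ bonds that meet $C_i$, because the state is then a product across that bond. By non-negativity, its derivative in $t_s$ vanishes there as well. So its Taylor series is divisible by $t_s^2$ for each of these bonds, which gives the first claim.

Suppose that Markov states $\mu(t)$ satisfy $\|\mu(t)-\rho(t)\|_1=o(t)$ along a sequence $t\searrow0$. They are eventually positive definite, and $t^{-1}\log(2^{n+2}\mu(t))\to K\equiv\sum_sh_s$. By \cite{HJPW}, $\log\mu(t)$ is a sum of two commuting operators, one acting trivially on $B$ and one acting trivially on $A$. Hence $\mu(t)^{iu/t}X_0\mu(t)^{-iu/t}$ acts trivially on $B$ for every real $u$. In the limit the same holds for $e^{iuK}X_0e^{-iuK}$, and thus for every iterated commutator of $K$ with $X_0$.

In the commutator of order $n+1$, only the term $[h_n,[\dots,[h_0,X_0]\dots]]$ can reach $B$. Each $h_s$ anticommutes with $h_{s-1}\cdots h_0X_0$, so this term is $2^{n+1}h_n\cdots h_0X_0$. It acts as $Z$ on $B$, which is a contradiction.
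\end{proof}

\section{Discussion}

We have shown that the structure theorem for quantum Markov states is robust up to approximately reversible channels on the conditioning system. With six intermediate systems, the error has the optimal square-root order and no dependence on dimension. With one, the loss is polynomial in its entropy, and some power of the entropy is unavoidable. In particular, the R\'enyi quantities of Corollary~\ref{cor:renyi} control the structure of a state, without any appeal to the monotonicity in $\alpha$ conjectured in \cite{BSW}.

Several quantitative questions are not settled here. The least number of intermediate systems that permits a dimension-independent bound lies between two and six. The infimum of the exponents $p$ for which $(1+H(C))^pI(A;B|C)\to0$ forces $\delta\to0$ lies between one and twelve. For classical chains, the error $m\sqrt\eps$ in Theorem~\ref{thm:long} can be replaced by $\sqrt{m\eps}$, and we do not know whether this is possible in general. Finally, our proof needs each conditioning region to separate the system into two parts. Rings and higher-dimensional lattices would require a further idea.

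\appendix

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

As in \cite{Mult}, we combine a multiplicativity bound for product states with the three-lines theorem. We claim no novelty for the statements in this appendix.

Every system below has a left and a right half, and \emph{product} refers to this division. For $Y\geq0$, let $h(Y)$ be the maximum of $\Tr\{\omega Y\}$ over product states $\omega$. For a positive definite state $\omega$, put
\begin{equation}
\langle x,y\rangle_\omega\equiv\Tr\{\omega^{1/2}x^\dag\omega^{1/2}y\},\qquad\|x\|_\omega\equiv\|\omega^{1/4}x\,\omega^{1/4}\|_2 .
\end{equation}
For Hermitian $x$, Cauchy--Schwarz gives $\|x\|_\omega^2\leq\Tr\{\omega x^2\}$.

Fix a positive definite operator $g$ on $AB$ with $h(g^2)=1$. Then also $h((g^T)^2)=1$. Let $\kappa$ be the supremum of $h(g_1\otimes\cdots\otimes g_n)^{1/n}$ over all $n\geq1$ and all choices $g_i\in\{g,g^T\}$. We have $0<\kappa\leq\|g\|_\infty$.

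\medskip
\textbf{Step 1: a norm bound.} Let $M$ consist of $l$ copies of $AB$, and let $G=g_1\otimes\cdots\otimes g_l$ act on $M$. Let $K$ be another system, $f\geq0$ an operator on $K$, and $\omega$ a positive definite product state on $KM$. We claim that
\begin{equation}
\|f\otimes G\|_\omega\leq\kappa^l\,\|f\|_{\omega_K}. \label{eq:kms}
\end{equation}
The operator $V\equiv\sum_m\omega^{1/2}(\omega_K^{-1/2}\otimes|m\rangle_M)\otimes|m\rangle_{M^*}$ is an isometry $K\to KMM^*$. It is a tensor product of isometries on the left and right halves. The completely positive map $\cT(y)\equiv V^\dag(y\otimes G\otimes G^T)V$ satisfies
\begin{equation}
\langle x,\cT(y)\rangle_{\omega_K}=\langle x\otimes G,\,y\otimes G\rangle_\omega ,
\end{equation}
so it is self-adjoint for $\langle\cdot,\cdot\rangle_{\omega_K}$. Applying $V$ to $\omega_K$ a total of $N$ times gives a product state. The expectation of $(G\otimes G^T)^{\otimes N}$ in that state is $\langle I,\cT^N(I)\rangle_{\omega_K}$, which is therefore at most $\kappa^{2lN}$.

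Normalize $\|f\|_{\omega_K}=1$. For even $N$, Jensen's inequality and the positivity of $\cT$ give
\begin{equation}
\|f\otimes G\|_\omega^{2N}=\langle f,\cT(f)\rangle_{\omega_K}^N\leq\langle f,\cT^N(f)\rangle_{\omega_K}\leq\|f\|_\infty^2\,\kappa^{2lN}.
\end{equation}
Taking roots and letting $N\to\infty$ proves \eqref{eq:kms}.

\medskip
\textbf{Step 2: $\kappa\leq1$.} Let $\omega$ be a positive definite product state on $n$ copies of $AB$, and let $Z\equiv\Tr\{\omega\,g_1\otimes\cdots\otimes g_n\}$. Partition the copies into sets $K,M,K'$, and write $g_K\equiv\bigotimes_{i\in K}g_i$. Take a purification $\sum_a\sqrt{\lambda_a}|a\rangle|a'\rangle$ of $\omega$, in Schmidt form between $KM$ and the rest. Then
\begin{equation}
Z=\sum_{a,b}\sqrt{\lambda_a\lambda_b}\,\langle a|g_K\otimes g_M|b\rangle\langle a'|g_{K'}|b'\rangle\leq\|g_K\otimes g_M\|_{\omega_{KM}}\Tr\{\omega g_{K'}^2\}^{1/2},
\end{equation}
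by Cauchy--Schwarz and $\sqrt{\lambda_a\lambda_b}\leq(\lambda_a+\lambda_b)/2$. By \eqref{eq:kms}, the first factor is at most $\kappa^{|M|}\Tr\{\omega g_K^2\}^{1/2}$. Hence
\begin{equation}
\kappa^{-n}Z\leq\tfrac12\kappa^{-2|K|}\Tr\{\omega g_K^2\}+\tfrac12\kappa^{-2|K'|}\Tr\{\omega g_{K'}^2\}.
\end{equation}
Assign the copies independently to $K,M,K'$ with probabilities $q,1-2q,q$. Averaging gives
\begin{equation}
\kappa^{-n}Z\leq\Tr\{\omega\,Y_1\otimes\cdots\otimes Y_n\},\qquad Y_i\equiv(1-q)I+q\kappa^{-2}g_i^2 .
\end{equation}

The identity lies in the interior of the cone of separable operators. So we can fix $q\in(0,1/2)$, independently of $n$, such that every $Y_i$ is separable. For separable operators $h$ is submultiplicative \cite{HM}: contracting a product state with $Y_1$ leaves a positive combination of product states of total weight at most $h(Y_1)$, and one continues by induction. Thus $Z^{1/n}\leq\kappa(1-q+q\kappa^{-2})$. Positive definite product states are dense among product states, so taking the supremum gives $1\leq1-q+q\kappa^{-2}$. That is, $\kappa\leq1$.

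\medskip
\textbf{Step 3: interpolation.} By continuity we may assume that $\rho_{ALRB}$ is positive definite. With $\sigma$ and $\tau$ as in \eqref{eq:gainlog}, define
\begin{equation}
a(z)\equiv g^z\otimes\rho_{LR}^{z/2}\sigma^{-z/2},\qquad b(z)\equiv g^z\otimes\sigma^{-z/2}\rho_{LR}^{z/2},\qquad
\varphi(z)\equiv\Tr\{\rho^{1-z}a(z)\tau^zb(z)\}.
\end{equation}
The function $\varphi$ is analytic and bounded on $0\leq\operatorname{Re}z\leq1/2$, and $|\varphi|\leq1$ for $\operatorname{Re}z=0$. For $\operatorname{Re}z=1/2$ we have $a^\dag a=g\otimes f$ and $bb^\dag=g\otimes f'$, where
\begin{equation}
f=\sigma^{-\bar z/2}\rho_{LR}^{1/2}\sigma^{-z/2},\qquad f'=\sigma^{-z/2}\rho_{LR}^{1/2}\sigma^{-\bar z/2}.
\end{equation}
Both are positive, and $\|f\|_\sigma=\|f'\|_\sigma=1$. The state $\tau$ is a product state with marginal $\sigma$ on $LR$. Cauchy--Schwarz, \eqref{eq:kms}, and Step 2 then give
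\begin{equation}
|\varphi(z)|^2\leq\|a\tau^zb\|_2^2=\Tr\{(g\otimes f)\tau^z(g\otimes f')\tau^{\bar z}\}\leq\|g\otimes f\|_\tau\|g\otimes f'\|_\tau\leq1 .
\end{equation}
So $|\varphi|\leq1$ on the strip. Since $\varphi(0)=1$, we obtain $\varphi'(0)=\Tr\{\rho\log g^2\}-\eta\leq0$.

By rescaling, $\Tr\{\rho_{AB}\log Y\}-\log h(Y)\leq\eta$ for every positive definite $Y$ on $AB$. Jensen's inequality turns this into $\Tr\{\rho_{AB}Y^{-1}\}\,h(Y)\geq e^{-\eta}$. Alberti's formula \cite{Alberti} states that $2\sqrt{F(\rho_{AB},\nu)}=\inf_{Y>0}[\Tr\{\rho_{AB}Y^{-1}\}+\Tr\{\nu Y\}]$. The bracket is convex in $Y$ and affine in $\nu$, so Sion's minimax theorem yields
\begin{equation}
\max_{\nu\in\SEP}2\sqrt{F(\rho_{AB},\nu)}=\inf_{Y>0}\big[\Tr\{\rho_{AB}Y^{-1}\}+h(Y)\big]\geq2e^{-\eta/2}.
\end{equation}
Hence $P(\rho_{AB},\SEP)^2\leq1-e^{-\eta}\leq\eta$. \qed

\end{document}
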